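# How Large Must the Factor Zoo Be? Sharp Bounds under Gain-Loss Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bakshi, Christensen, Crosby, and Gao (2025) select $k$ factors from a zoo of $K$ candidates, using a gain-loss bound as a tractable substitute for a cap on Sharpe ratios. We show that this substitution limits what any zoo can achieve. We consider $N$ assets with independent bounded payoffs, arbitrary factors fixed before risk premia are set, and standardized loadings at most polynomial in $k$. The best $k$-factor model can account for small premia of random sign on order $\log(2k)\log(2K)$ assets, and no more. For half-spreads $c$ between $N^{-1/2}$ and a small constant, the smallest zoo from which $k$ factors can price every small premium vector satisfies
$$\log K\asymp \frac{c^{-2}\log(eNc^2)}{\min\{\log 2k,\;1/c\}}.$$
Under a Sharpe ratio cap, the denominator is $k$, up to an additive term of order $\log N$.

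Keywords: Asset pricing, best subset selection, gain-loss ratio, bid-ask spreads, lower bounds

## 1 Introduction

A sparse factor model that fits poorly can be given more factors, or a larger set of candidates from which to choose them. Both remedies are increasingly practical. Bakshi, Christensen, Crosby, and Gao (2025), henceforth BCCG, find the best subset of a factor zoo by mixed-integer optimization. They prove consistency for a fixed zoo, which leaves open how good the best subset can be.

This paper asks how far the fit can be improved by enlarging the model and the zoo. The answer turns on one constraint. To exclude good deals, BCCG require the linear stochastic discount factor (SDF) to lie between two positive constants. They calibrate this gain-loss bound through the Sharpe ratio cap that it implies. We show that the two restrictions have very different consequences for factor selection.

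**Setting.** We study $N$ assets with independent bounded payoffs. The factors may be traded or nontraded, and may depend on the payoffs in any nonlinear way. The zoo is fixed first, risk premia are then set, and the subset is chosen with full knowledge of the economy. This order describes a zoo that must serve in several periods or markets.

**Main results.** Suppose that standardized loadings are at most polynomial in $k$.

1. For half-spreads $c$ between $N^{-1/2}$ and a small constant, we find the smallest zoo that prices all small premium vectors, up to constants in the exponent. Moving from one factor to $k$ divides $\log K$ by order $\log k$, until the saving stops at order $1/c$.
2. A Sharpe ratio cap divides $\log K$ by order $k$, until $K$ is polynomial in $N$. If positivity is also required, $N^2$ candidates suffice once $k\ge c^{-4}$.
3. When small premia have random signs and $N$ is much larger than $\log(2k)\log(2K)$, the best gain-loss model captures on average a vanishing share of the Sharpe ratio. The threshold is sharp.

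We also bound the captured Sharpe ratio when the constraint is imposed only at the dates of a long i.i.d. sample.

These results concern orders of magnitude, and they do not assess BCCG's empirical selections. Some restriction on the timing of the zoo is unavoidable, since a zoo built after the premia are known could contain the true SDF.

**Related work.** The two restrictions come from Cochrane and Saá-Requejo (2000) and Bernardo and Ledoit (2000). Dybvig and Ingersoll (1982) show that an SDF linear in the market return can admit arbitrage, and Bansal and Viswanathan (1993) develop a nonlinear alternative. Recent work builds very large zoos of nonlinear factors (Didisheim, Ke, Kelly, and Malamud, 2023) and selects sparse models from them (Afsharhajari and Li, 2026). We are not aware of lower bounds in this literature that hold for every zoo.

The closest mathematical result is Pisier's (1980) inequality, which bounds the Rademacher projection of a $K$-dimensional normed space by order $\log K$. Bourgain (1984) shows that it is sharp. For two-point payoffs, the dense case $k=K$ of our Theorem 2 is essentially a translation of these two results, and we do not claim it as new.

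Selection changes the answer. Pisier's inequality gives $\log k$ for a fixed subset and $\log K$ for the whole zoo. We show that the best subset achieves their geometric mean. This sparse inequality, the matching construction, the dependence on spreads, and the sample version are our contributions.

Our proofs borrow several ideas. Combining a tilted product measure with Bernstein's inequality follows proofs of Pisier's inequality; see Bourgain and Milman (1987) and Iyer, Rao, Reis, Rothvoss, and Yehudayoff (2021). Agrawal (2020) uses the same tilting for the coin problem. Our construction starts from the imaginary part of a Riesz product, as in Bourgain's example, and samples monomials in the manner of Bruck and Smolensky (1992).

Section 2 presents the population results, and Section 3 treats constraints imposed in sample. Section 4 concludes. Appendix A covers unbounded payoffs and time-varying premia. Appendix B contains the proofs.

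## 2 Limits of Best Subset Selection

Section 2.1 describes the economy. Section 2.2 determines the required size of the zoo, and Section 2.3 compares it with the size required under a Sharpe ratio cap. Section 2.4 bounds the pricing errors of a given zoo.

### 2.1 Market, Zoos, and Models

There is a risk-free bond with gross return one and no spread. Risky asset $i=1,\dots,N$ pays a constant plus a shock $x_i$.

**Assumption 1** *The shocks are independent, with $\mathbb E[x_i]=0$, $\mathbb E[x_i^2]=1$, and $|x_i|\le\kappa$.*

The mid price of asset $i$ is its expected payoff less a premium $\theta_i$. The bid and ask lie at distance $c$ from the mid price. The Euclidean norm $|\theta|$ is then the highest Sharpe ratio available at mid prices.

An SDF $y$ with unit mean implies the premia
$$v(y)=-\mathbb E[yx].$$
It *prices* $\theta$ if $|v_i(y)-\theta_i|\le c$ for every $i$. BCCG's criterion $Q^{(q)}(y)$ is the infimum of $\mathbb E|n-y|^q$ over nonnegative, square-integrable, unit-mean $n$ that price $\theta$.

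A *zoo* is a collection $f_1,\dots,f_K$ of random variables, scaled so that $\mathbb E[f_j^2]\le1$. Its joint law with $x$ does not depend on $\theta$. A *model* is
$$y=\eta_0+\sum_{j=1}^K\eta_jf_j,\qquad \#\{j\ge1:\eta_j\ne0\}\le k,\qquad \max_{j\ge0}|\eta_j|\le M. \tag{1}$$
Here $M\ge1$ is the bound on loadings that appears in BCCG's mixed-integer program.

Fix a gain-loss bound $b>1$, and put $\ell=b^{-1/2}$ and $h=b^{1/2}$. A *gain-loss model* also satisfies
$$\mathbb E[y]=1,\qquad \ell\le y\le h\quad\text{almost surely}. \tag{2}$$
These are the population versions of constraints (21) and (22) in BCCG. They imply the *Sharpe ratio cap*
$$\mathbb E[y]=1,\qquad \operatorname{Var}(y)\le B^2\equiv(h-1)(1-\ell). \tag{3}$$
Our lower bounds also apply to the restriction $\sup y/\inf y\le b$ on positive unit-mean SDFs, because it implies (2) with $b^2$ in place of $b$.

We fix a Sharpe ratio $S$ with
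$$0<S\le S_0\equiv\frac{1-\ell}{6\kappa}.$$
Every $\theta$ with $|\theta|\le S$ is priced at mid quotes by some SDF satisfying (2); see Appendix B.2. The markets we study therefore contain no good deals.

Throughout, $C$ denotes a positive constant that depends only on $(b,\kappa,S)$ and may change between occurrences.

### 2.2 The Required Size of the Zoo

**Definition 1** *$K^{\rm GL}$ is the size of the smallest zoo such that every $\theta$ with $|\theta|\le S$ is priced by a model satisfying (1) and (2). $K^{\rm SR}$ is defined in the same way with (3) in place of (2).*

The subset and its loadings may depend on $\theta$. Let
$$H=c^{-2}\log(eNc^2).$$

**Theorem 1** *Suppose that Assumption 1 holds. There is $c_0>0$, depending only on $(b,\kappa,S)$, such that for all $N^{-1/2}\le c\le c_0$, $k\ge1$, and $M\ge1$,*
$$\frac1C\cdot\frac{H}{\min\{\log(2kM),\,1/c\}}\;\le\;\log K^{\rm GL}\;\le\;C\cdot\frac{H}{\min\{\log(2k),\,1/c\}}.$$

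The two sides have the same order whenever $M$ is bounded by a fixed power of $2k$. A one-factor model needs a zoo with $\log K$ of order $H$, and allowing $k$ factors saves at most a factor of order $\log k$. Whatever the number of factors and the size of the loadings, the zoo must have at least $(eNc^2)^{1/(Cc)}$ members.

Narrower spreads only make pricing harder. For large $N$ and any $c\le N^{-1/2}$, including $c=0$, the theorem therefore gives
$$\log(2kM)\cdot\log K^{\rm GL}\ge N/C.$$
For example, a zoo of $\exp(N^{0.9})$ candidates still requires $2kM\ge\exp(N^{0.1}/C)$.

### 2.3 A Sharpe Ratio Cap Costs Far Less

**Proposition 1** *Under the conditions of Theorem 1:*

*(i) $C^{-1}(H/k+\log N)\le\log K^{\rm SR}\le C(H/k+\log N)$.*

*(ii) If $k\ge c^{-4}$, the zoo consisting of the $x_i$ and the products $x_ix_j$, $i<j$, prices every $\theta$ with $|\theta|\le S$ by a strictly positive model satisfying (1) and (3).*

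Part (i) is an elementary benchmark, in which each factor carries an equal share of the information about $\theta$. Part (ii) shows that positivity and the Sharpe ratio cap can be achieved together with at most $N^2$ candidates. The growth of the exponent with $1/c$ in Theorem 1 comes from bounding the SDF on both sides.

### 2.4 Pricing Errors of a Given Zoo

A zoo that fails to price some premium vector might still fit most of them well. The next result addresses typical premia. Let $g$ be uniform on $\{-1,1\}^N$, and set $\theta=Sg/\sqrt N$. The portfolio $g/\sqrt N$ has unit variance and Sharpe ratio $S$. A model assigns it the Sharpe ratio $g'v(y)/\sqrt N$. Define
$$\Psi=\mathbb E_g\Big[\sup_y\,g'v(y)/\sqrt N\Big],$$
where the supremum is over the gain-loss models from the zoo.

**Theorem 2** *Suppose that Assumption 1 holds, $1\le k\le K$, $M\ge1$, and $c\ge0$.*

*(i) Every zoo of $K$ factors satisfies*
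$$\Psi\le C\sqrt{\frac{\log(2\min\{kM,K\})\,\log(2K)}{N}},$$
*and, with the infimum taken over its gain-loss models,*
$$\mathbb E_g\Big[\inf_y Q^{(2)}(y)^{1/2}\Big]\ge S-c\sqrt N-\Psi. \tag{4}$$

*(ii) Some zoo of at most $K$ factors satisfies*
$$\Psi\ge\frac1C\min\Big\{1,\sqrt{\log(2k)\log(2K)/N}\Big\}.$$
*If $N\le\log(2k)\log(2K)/C$, it contains for every $g$ a gain-loss model with $v(y)=Sg/\sqrt N$.*

The quantity $S-c\sqrt N$ is the portfolio's Sharpe ratio net of spreads. When positive, it is the error that the constant SDF makes on this portfolio. Once $N$ is large relative to $\log(2kM)\log(2K)$, best subset selection removes a vanishing amount of that error.

If admissible SDFs are also confined to $[\ell,h]$, as in BCCG's implementation, then $Q^{(2)}$ can only increase and $Q^{(1)}\ge Q^{(2)}/h$. The absolute deviation criterion then stays away from zero whenever the right side of (4) does.

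## 3 Imposing the Bound Only in Sample

BCCG enforce $\ell\le y\le h$ at the observed dates, so an estimated model may violate the bound in states that have not occurred. This relaxation helps, but by a limited amount.

Let $(x_t,f_t)_{t=1}^T$ be i.i.d. draws, independent of $g$. Define $\Psi_T$ like $\Psi$, with the supremum taken over all models (1) that satisfy $\ell\le y_t\le h$ for $t\le T$. This set contains every solution of BCCG's Problem 2 with $k$ nonconstant factors, with or without bootstrap weights.

**Theorem 3** *Suppose that Assumption 1 holds, $T\ge(kM\log 3K)^{10}$, and $\log(3K)\log T\le\sqrt N$. For every zoo of $K$ factors, with probability at least $1-1/T$,*
$$\Psi_T\le\frac{C}{\sqrt{\log T}}\left(1+\frac{\log(2kM)}{\log(2N)}\right).$$
*Inequality (4) holds for these models with $\Psi_T$ in place of $\Psi$.*

When $kM$ is polynomial in $N$, the bound is of order $1/\sqrt{\log T}$. The $N$ payoffs themselves attain this order with $k=N$ and $M=2$, as we verify after the proof. In this range, no zoo of nonlinear factors improves on them by more than a constant factor.

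## 4 Conclusion

A gain-loss bound is easy to add to a mixed-integer program, but it sharply reduces the value of additional factors. For independent bounded payoffs and polynomially bounded loadings, we have determined the resulting trade-off among model size, zoo size, and spreads.

The cost can be reduced by requiring only positivity and a Sharpe ratio cap. It can also be avoided by letting the SDF be nonlinear in the selected factors, since the bounded SDF in Appendix B.2, applied to rounded premia, depends on at most $S^2/c^2$ payoffs.

Our bounds need not match when the loadings are superpolynomial in $k$. We do not know whether near-collinear factors with such loadings can improve the trade-off.

## References

Afsharhajari, N. and J. Y.-M. Li (2026). The virtue of sparsity in complexity. arXiv:2604.17166.

Agrawal, R. (2020). Coin theorems and the Fourier expansion. arXiv:1906.03743.

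Bakshi, G., T. Christensen, J. Crosby, and X. Gao (2025). Culling the factor zoo. Working paper.

Bansal, R. and S. Viswanathan (1993). No arbitrage and arbitrage pricing: A new approach. *Journal of Finance 48*, 1231–1262.

Bernardo, A. and O. Ledoit (2000). Gain, loss, and asset pricing. *Journal of Political Economy 108*, 144–172.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM 36*, 929–965.

Bourgain, J. (1984). On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant. *Mathematische Nachrichten 119*, 41–53.

Bourgain, J. and V. Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae 88*, 319–340.

Bruck, J. and R. Smolensky (1992). Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM Journal on Computing 21*, 33–42.

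Cochrane, J. and J. Saá-Requejo (2000). Beyond arbitrage: Good-deal asset price bounds in incomplete markets. *Journal of Political Economy 108*, 79–119.

Didisheim, A., S. Ke, B. Kelly, and S. Malamud (2023). Complexity in factor pricing models. NBER Working Paper 31689.

Dybvig, P. and J. Ingersoll (1982). Mean-variance theory in complete markets. *Journal of Business 55*, 233–251.

Iyer, S., A. Rao, V. Reis, T. Rothvoss, and A. Yehudayoff (2021). Tight bounds on the Fourier growth of bounded functions on the hypercube. arXiv:2107.06309.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Pisier, G. (1980). Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Annales Scientifiques de l'École Normale Supérieure 13*, 23–43.

## Appendix A Extensions

### A.1 Unbounded Payoffs

The lower bound in Theorem 1 holds for i.i.d. shocks with any mean-zero, unit-variance distribution, including the Gaussian. The constants then depend on that distribution.

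To see this, let $\tilde x_i$ be the centered truncation of $x_i$ at a level high enough that $\operatorname{sd}(x_i-\tilde x_i)\le S/(32h)$. Put $\tilde v(y)=-\mathbb E[y\tilde x]$. Bessel's inequality gives $|v(y)-\tilde v(y)|\le S/32$ for every gain-loss model.

In the proof of Theorem 1 we have $\mathbb E_g|g|\le\sqrt s$, so (9) holds for $\tilde v$ with 32 in place of 16. Lemmas 2 and 3 use only independence, zero means, boundedness, and variances at most one. They therefore apply to $\tilde x$, and the rest of the proof is unchanged.

### A.2 Time-Varying Premia

Suppose that $(x_{t+1},f_{t+1})$ has a fixed law and is independent of date-$t$ information. Let $\theta_t=Sg_t/\sqrt N$, where $g_t$ is known at date $t$ and is uniform on $\{-1,1\}^N$.

Applying Theorem 2 at each date bounds the mean conditional distance from below by the right side of (4). This holds even if the zoo is designed with knowledge of the process and the subset is reselected every period.

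If the same $k$ factors are kept throughout, we may take $K=k$. The bound becomes $S-c\sqrt N-C\log(2k)/\sqrt N$, however large the loadings are and however they depend on conditioning variables.

## Appendix B Technical Results and Proofs

For a vector $z$ and an index set $A$, write $z^A=\prod_{i\in A}z_i$.

### B.1 What a Zoo Can Capture

Fix $\alpha\in(0,1]$ and put $\lambda=\log(e/\alpha)$. In this subsection, the coordinates of $g$ are independent, equal to $1$ and $-1$ with probability $\alpha/2$ each, and zero otherwise. Let
$$W_\alpha=\mathbb E_g\Big[\sup_y g'v(y)\Big],$$
with the supremum over gain-loss models.

For square-integrable $y$, define $a_d(y)=\sum_{|A|=d}\mathbb E[yx^A]\,g^A$. For fixed $g$,
$$Y(\rho)\equiv\mathbb E\Big[y\prod_{i=1}^N(1+\rho g_ix_i)\Big]=\sum_{d\ge0}a_d(y)\rho^d,\qquad a_1(y)=-g'v(y). \tag{5}$$
The product in (5) is a probability density when $|\rho|\le1/\kappa$. On this interval, $|Y|\le h$ for every gain-loss model.

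**Lemma 1** *Let $Y(\rho)=\sum_da_d\rho^d$ be a polynomial with $|Y|\le\Lambda$ on $[-r,r]$. If $R\ge2r$ and $\sum_{d\ge1}R^d|a_d|\le G$, then*
$$|a_1|\le\frac{\Lambda+1}{r}\left(1+\frac{\log(1+G)}{\log(R/r)}\right).$$

**Proof of Lemma 1.** Let $D=1+\lfloor\log(1+G)/\log(R/r)\rfloor$. On $[-r,r]$, the terms of degree above $D$ total at most $G(r/R)^D\le1$ in absolute value. The remaining polynomial $P$ is therefore bounded by $\Lambda+1$. Bernstein's inequality states that $|P'(0)|\le(D/r)\sup_{[-r,r]}|P|$ for polynomials of degree at most $D$. ■

**Lemma 2** *For square-integrable $f$, $d\ge1$, and $p\ge2$,*
$$(\mathbb E_g|a_d(f)|^2)^{1/2}\le\alpha^{d/2}\operatorname{sd}(f),\qquad(\mathbb E_g|a_d(f)|^p)^{1/p}\le(5p/\lambda)^{d/2}\operatorname{sd}(f).$$

**Proof of Lemma 2.** The $x^A$ are orthogonal with norm at most one, so $\sum_{A\ne\emptyset}\mathbb E[fx^A]^2\le\operatorname{Var}(f)$. The first bound follows from orthogonality of the $g^A$.

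For the second, write $g_i=\operatorname{sign}(\gamma_i)\mathbb I[|\gamma_i|>\tau]$, where the $\gamma_i$ are independent standard normals and $\Pr(|\gamma_i|>\tau)=\alpha$. Then $\mathbb E[\gamma_i\mid g]=\mu g_i$, where $\mu^2\ge\max\{\tau^2,2/\pi\}$. Since
$$\alpha\ge\sqrt{2/\pi}\,e^{-(\tau+1)^2/2}\ge\sqrt{2/\pi}\,e^{-\tau^2-1},$$
we have $\lambda\le2.3+\tau^2\le5\mu^2$. Moreover,
$$a_d(f)=\mu^{-d}\,\mathbb E\Big[\sum_{|A|=d}\mathbb E[fx^A]\gamma^A\;\Big|\;g\Big].$$
Gaussian hypercontractivity states that $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ for every polynomial $F$ of degree $d$ in Gaussian variables (Janson, 1997, Theorem 5.10). Combining it with Jensen's inequality gives the result. ■

**Lemma 3** *Let $L=2kM$ and $\Gamma=(\log K)/\lambda$. Then*
$$W_\alpha\le C\Big(1+\min\big\{\Gamma,\sqrt{\Gamma\log L}\big\}\Big).$$

**Proof of Lemma 3.** We prove two bounds and combine them.

*Claim 1:* $W_\alpha\le C(\log L+\sqrt{\Gamma\log L})$.

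*Proof of Claim 1:* Set
$$p=2+\frac{\log K}{\log L},\qquad R=\sqrt{\frac{\lambda}{20p}},\qquad F_j=\sum_{d\ge1}R^d|a_d(f_j)|.$$
Lemma 2 gives $(\mathbb E_gF_j^p)^{1/p}\le\sum_{d\ge1}2^{-d}=1$. Hence $\mathbb E_g\max_jF_j\le K^{1/p}\le L$. Every model (1) satisfies
$$\sum_{d\ge1}R^d|a_d(y)|\le G\equiv kM\max_jF_j,\qquad\text{where}\quad\mathbb E_g\log(1+G)\le2\log L \tag{6}$$
by Jensen's inequality. Lemma 1 with $r=\min\{1/\kappa,R/2\}$ now gives $W_\alpha\le C(1+\sqrt{p/\lambda})\log L$. Substituting for $p$ and using $\lambda\ge1$ proves the claim.

*Claim 2:* $W_\alpha\le C(1+\Gamma)$.

*Proof of Claim 2:* Let $(\tilde f_j)$ be an orthonormal basis for the span of the demeaned factors. It has at most $K$ elements. For a gain-loss model, the coefficients of $y-1$ in this basis have Euclidean norm at most $h$. With $R=1/(2\sqrt\alpha)$,
$$\sum_{d\ge1}R^d|a_d(y)|\le G'\equiv h\sum_{d\ge1}R^d\Big(\sum_ja_d(\tilde f_j)^2\Big)^{1/2}.$$
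Lemma 2 gives $\mathbb E_gG'\le h\sqrt K$. Take $r=1/(4\kappa)$, so that $R/r\ge2/\sqrt\alpha$ and $\log(R/r)\ge\lambda/2$. Lemma 1 and Jensen's inequality prove the claim.

To finish, use Claim 1 when $\log L\le\Gamma$ and Claim 2 otherwise. ■

### B.2 Construction of the Zoo

For nonzero $\zeta\in\mathbb R^N$, define
$$\varphi_\zeta=\frac12\operatorname{Im}\prod_{j=1}^N\Big(1+\mathrm i\,\frac{\zeta_jx_j}{\kappa|\zeta|}\Big).$$
The product has modulus at most $\sqrt e$. Expanding it gives
$$|\varphi_\zeta|\le1,\qquad\mathbb E[\varphi_\zeta]=0,\qquad\mathbb E[\varphi_\zeta x]=\frac{\zeta}{2\kappa|\zeta|}. \tag{7}$$
Also, $\varphi_\zeta$ depends only on the shocks in the support of $\zeta$. Because $h-1\ge1-\ell$, the SDF $1-2\kappa|\theta|\varphi_\theta$ satisfies (2) and implies the premia $\theta$ whenever $0<|\theta|\le S_0$.

The next lemma combines many bounded variables into one bounded variable using few monomials, all drawn from a small common list.

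**Lemma 4** *Let $I$ be a finite set and $u\ge1$. Let $\mathcal W$ be a finite nonempty set of vectors $w\in\mathbb R^I$, each with $|w|\le1$ and at most $u^2$ nonzero entries. There are an absolute constant $C_1$ and a family $\mathcal A$ of nonempty subsets of $I$, with*
$$|\mathcal A|\le(1+\log_2|\mathcal W|)\,(2+|I|/u^2)^{C_1u},$$
*such that each $w\in\mathcal W$ has a multilinear polynomial $P_w$ with these properties:*

*(a) Its linear part is $w'z$, and $|P_w|\le3$ on $[-1,1]^I$.*

*(b) It has at most $2^{C_1u}$ monomials $z^A$, each with $A\in\mathcal A$ and $A\subseteq\operatorname{supp}w$.*

**Proof of Lemma 4.** Fix $w$ and start from
$$\operatorname{Im}\prod_{j\in I}(1+\mathrm iw_jz_j)=\sum_{|A|\text{ odd}}\epsilon_Aw^Az^A,\qquad\epsilon_A=(-1)^{(|A|-1)/2}.$$
This polynomial is bounded by $\sqrt e$ on $[-1,1]^I$. Since $\|w\|_1\le u$ and $|w|\le1$,
$$\sum_{|A|=d}|w^A|\le\frac{u^d}{d!},\qquad\sum_{|A|=d}|w^A|^2\le\frac1{d!}.$$

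Put $D=\lceil6u\rceil$ and $\tau_d=2^d/d!$. Call $A$ *regular* if $|A|$ is odd, $3\le|A|\le D$, and $0<|w^A|\le\tau_{|A|}$. In each degree $d\ge3$, the coefficients of the other sets have total absolute value at most $2^{-d}$. For $d\le D$, this follows from the second inequality above. For $d>D$, it follows from $u^d/d!\le(eu/d)^d$. Deleting these terms changes the polynomial by at most $1/4$.

Draw independent uniform variables $U_A$ on $[0,1]$, common to all $w$. Let $J=12u^2e^u$ and $q_A=\min\{1,J|w^A|\}$, and set
$$P_w(z)=w'z+\sum_{A\text{ regular}}\frac{\mathbb I[U_A\le q_A]}{q_A}\,\epsilon_Aw^Az^A.$$
Let $\mathcal A_0$ consist of the singletons and the sets with $3\le|A|\le D$ and $U_A\le J\tau_{|A|}$. It does not depend on $w$, and it indexes every monomial of $P_w$. Each of the following events fails with probability at most $1/6$.

1. *The sampling error is at most one everywhere.* At a vertex of the cube, the error is a sum of independent mean-zero terms bounded by $1/J$, with total variance at most $e^u/J$. Bernstein's tail inequality bounds the probability that it exceeds one in absolute value by $2\exp(-J/(3e^u))=2e^{-4u^2}$. There are at most $2^{u^2}$ relevant vertices, and multilinearity extends the bound to the cube.

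2. *At most $6Je^u$ regular sets are retained.* This follows from Markov's inequality, since $\sum_Aq_A\le Je^u$.

3. *The size of $\mathcal A_0$ is at most six times its mean.* That mean is at most
$$|I|+J\sum_{d\le D}\frac{(2|I|)^d}{(d!)^2}\le|I|+Je^{3u}(2+|I|/u^2)^D.$$

All three hold with probability at least $1/2$. In that case $|P_w|\le\sqrt e+1/4+1<3$. For a sufficiently large absolute constant $C_1$, the polynomial then has at most $2^{C_1u}$ monomials, and $|\mathcal A_0|\le(2+|I|/u^2)^{C_1u}$.

Repeat the draw independently $1+\lfloor\log_2|\mathcal W|\rfloor$ times. With positive probability, every $w$ succeeds in some repetition. Let $\mathcal A$ be the union of those copies of $\mathcal A_0$ that meet the size bound. ■

**Lemma 5** *Let $1\le s\le N$ be real, $\lambda=\log(eN/s)$, and $k\ge1$. There is a zoo with*
$$\log K\le\frac{C\lambda s}{\min\{\log 2k,\sqrt s\}}$$
*such that every $z\in\mathbb Z^N$ with $|z|^2\le s$ has a gain-loss model with loadings at most one and $v(y)=Sz/\sqrt s$.*

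**Proof of Lemma 5.** For an integer $1\le\nu\le s$, put $m=s/\nu$. Split the assets into $\nu$ blocks of size at most $2N/\nu$. Let $I_\nu$ be the set of nonzero integer vectors $\zeta$ that are supported in one block and satisfy $|\zeta|^2\le m$.

*Claim 1:* $|I_\nu|\le\nu e^{4\lambda m}$, and at most $e^{4\lambda s}$ vectors $z\in\mathbb Z^N$ satisfy $|z|^2\le s$.

*Proof of Claim 1:* Integer vectors satisfy $\|\zeta\|_1\le|\zeta|^2$. Put $\beta=s/(3N)$ and sum $\beta^{\|\zeta\|_1-m}$ over the integer vectors in one block. The number with $\|\zeta\|_1\le m$, including zero, is at most
$$\beta^{-m}\Big(\frac{1+\beta}{1-\beta}\Big)^{2N/\nu}\le(3N/s)^me^{2m}\le e^{4\lambda m}.$$
The second assertion is the case $\nu=1$.

*Claim 2:* Each such $z$ can be written as
$$\frac{z}{\sqrt s}=\sum_{\zeta\in I_\nu}w_\zeta\frac{\zeta}{|\zeta|},\qquad|w|\le1, \tag{8}$$
using at most $3\nu$ vectors $\zeta$ with disjoint supports.

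*Proof of Claim 2:* Make each coordinate with $z_j^2>m/2$ a group of its own, represented by the unit vector $e_j\in I_\nu$. Within each block, collect the other nonzero coordinates in order, closing a group as soon as its squared norm exceeds $m/2$. The restriction of $z$ to any such group lies in $I_\nu$. At most $2\nu$ groups in all have squared norm above $m/2$, and at most one further group remains in each block. Disjointness gives $|w|=|z|/\sqrt s\le1$.

We now build the zoo. If $k<2^{2C_1}$, take the factors $\varphi_z$ for all nonzero $z$ under consideration. Claim 1 and (7) give the result with one factor per model.

Otherwise, set
$$\nu=\Big\lfloor\min\Big\{s,\Big(\frac{\log_2k}{2C_1}\Big)^2\Big\}\Big\rfloor,\qquad u=2\sqrt\nu.$$
Apply Lemma 4 to $I_\nu$, with one vector $w$ from (8) for each $z$. The zoo consists of the products $\prod_{\zeta\in A}\varphi_\zeta$ for $A\in\mathcal A$. By Claim 1,
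$$\log K\le\log(1+6\lambda s)+C_1u\log(2+e^{4\lambda m})\le C\lambda s/\sqrt\nu,$$
which has the required order.

Given $z$, take
$$y=1-2\kappa S\,P_w\big((\varphi_\zeta)_{\zeta\in I_\nu}\big).$$
This model uses at most $2^{C_1u}\le k$ factors, and $|y-1|\le6\kappa S\le1-\ell$. Each coefficient of a multilinear polynomial is bounded by its supremum on the cube, so the loadings are at most one.

The $\varphi_\zeta$ that occur in $y$ are independent with mean zero. A product of two or more of them has mean zero and is uncorrelated with every $x_j$. Hence $\mathbb E[y]=1$, and (7) and (8) give $v(y)=Sz/\sqrt s$. ■

### B.3 Proofs of the Main Results

**Proof of Theorem 1.** For the upper bound, let $s=S^2/c^2$, which lies in $[1,N]$ if $c_0\le S$. Given $\theta$, round each coordinate of $\theta/c$ toward zero to obtain $z$. Then $|z|^2\le s$, and $Sz/\sqrt s=cz$ is within $c$ of $\theta$ in every coordinate. Apply Lemma 5, noting that $\lambda s\le CH$ and $\sqrt s=S/c$.

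For the lower bound, take any zoo that meets Definition 1. Let $s=S^2/(16c^2)$ and $\alpha=s/N$, with $c_0$ small enough that $s\ge8$. Draw $g$ as in Appendix B.1. Chebyshev's inequality gives $s/2\le|g|^2\le4s$ with probability at least $1/2$.

On this event, $\theta=2cg$ has norm at most $S$. A model that prices it satisfies $g'v(y)\ge c|g|^2\ge S\sqrt s/8$. Off this event, the constant model gives $g'v(y)=0$. Therefore
$$W_\alpha\ge S\sqrt s/16. \tag{9}$$
For $c_0$ sufficiently small, Lemma 3 and (9) imply $\min\{\Gamma,\sqrt{\Gamma\log L}\}\ge\sqrt s/C$. Thus
$$\log K=\lambda\Gamma\ge\frac{\lambda s}{C\min\{\log L,\sqrt s\}}.$$
Finally, $\lambda s\ge H/C$ and $\sqrt s\le1/c$. ■

**Proof of Proposition 1.** We begin with the upper bound in (i). Theorem 1 covers $k<3$, since (2) implies (3). For $k\ge3$, take $s=S^2/c^2$ and $z$ as in the preceding proof, and let $\nu=\lfloor\min\{s,k/3\}\rfloor$. Use the factors $\zeta'x/|\zeta|$ for $\zeta\in I_\nu$. By (8), the model $y=1-cz'x$ needs at most $k$ of them. It prices $\theta$ and has standard deviation at most $S\le B$. Moreover,
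$$\log|I_\nu|\le\log\nu+4\lambda s/\nu\le C(H/k+\log N).$$

For the lower bound in (i), first take $\theta=Se_i$. If $c\le S/2$, pricing $\theta$ under (3) requires the projection of $x_i$ on the demeaned factors to have norm at least $S/(2B)$. The squared norms of these $N$ projections sum to at most $K$. Thus $K\ge NS^2/(4B^2)$, which is at least $\max\{5,\sqrt N\}$ when $c_0$ is small.

Next, inequality (9) also holds for models satisfying (3), with $s=S^2/(16c^2)$ and $\alpha=s/N$. For each subset of factors, $v(y)$ lies in a subspace of dimension at most $k$, and $|v(y)|\le B$. Taking $1/2$-nets of the unit spheres of these subspaces gives at most $(5K)^k$ unit vectors $w$, with $g'v(y)\le2B\max_w|w'g|$. Lemma 2 with $f=w'x$, $d=1$, and $p=2k\log(5K)$ yields
$$S\sqrt s/16\le C\sqrt{k\log(5K)/\lambda}.$$
Hence $\log K\ge H/(Ck)$, which completes (i).

For (ii), let $\tilde\theta=cz$ be the rounded premium vector, and set
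$$y=1-\tilde\theta'x+\sum_{i<j}\tilde\theta_i\tilde\theta_jx_ix_j=\frac12(1-\tilde\theta'x)^2+\frac12\Big(1-\sum_i\tilde\theta_i^2x_i^2\Big).$$
Then $y\ge(1-\kappa^2S^2)/2>0$, $\mathbb E[y]=1$, and $v(y)=\tilde\theta$. Its variance is at most $S^2+S^4/2\le B^2$. Because $\tilde\theta$ has at most $c^{-2}$ nonzero entries, the model uses at most $c^{-4}$ factors. ■

**Proof of Theorem 2.** Since $\Psi=W_1/\sqrt N$, the first bound in (i) is Lemma 3 with $\lambda=1$. Any $n$ that prices $\theta=Sg/\sqrt N$ satisfies $g'v(n)/\sqrt N\ge S-c\sqrt N$. By the Cauchy–Schwarz inequality, every square-integrable $y$ satisfies
$$\|n-y\|_2\ge\frac{g'(v(n)-v(y))}{\sqrt N}\ge S-c\sqrt N-\frac{g'v(y)}{\sqrt N}. \tag{10}$$
Taking infima and then expectations proves (4).

For (ii), let $s=\min\{N,\lfloor\epsilon\log(2k)\log(2K)\rfloor\}$ for a small constant $\epsilon\in(0,1)$. If $s=0$, then $\log(2k)\log(2K)<1/\epsilon$, and the models $1-Sg_1x_1$ give the required bound on $\Psi$.

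If $s\ge1$, then $K\ge2$. Apply Lemma 5 to the market formed by the first $s$ assets, for which $\lambda=1$. Since $k\le K$, the logarithm of the size of the resulting zoo is at most
$$C\big(s/\log 2k+\sqrt s\big)\le C(\epsilon+\sqrt\epsilon)\log 2K\le\log K$$
for small $\epsilon$. Taking $z=(g_1,\dots,g_s)$ gives $g'v(y)=S\sqrt s$ for every $g$. If $N\le\epsilon\log(2k)\log(2K)$, then $s=N$ and $v(y)=Sg/\sqrt N$. ■

**Proof of Theorem 3.** Let $\bar y$ denote $y$ truncated to $[\ell,h]$.

*Claim 1:* With probability at least $1-1/T$, every model (1) that obeys the bounds in sample satisfies $\|y-\bar y\|_{4/3}\le CT^{-1/10}$.

*Proof of Claim 1:* For a fixed subset of factors, the event $\{y\notin[\ell,h]\}$ is a union of two half-spaces in $\mathbb R^k$. By Sauer's lemma, these events induce at most $\Pi=K^k(2T+1)^{2k+2}$ subsets of any $2T$ points, counting all choices of factors.

We use the following form of the Vapnik–Chervonenkis inequality (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989). If $\delta T\ge8$, the probability that some event in the class has probability above $\delta$ and contains no observation is at most $2\Pi\,2^{-\delta T/2}$. This is at most $1/T$ for $\delta=Ck\log(3K)\log(3T)/T$.

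Outside this exceptional event, use $|y-\bar y|\le|y-1|$ and $\|y-1\|_2\le3kM$. Hölder's inequality and $T\ge(kM\log 3K)^{10}$ give
$$\|y-\bar y\|_{4/3}\le3kM\delta^{1/4}\le CT^{-1/8}(\log 3T)^{1/4}\le CT^{-1/10}.$$

*Claim 2:* Let $r=\kappa^{-1}\sqrt{\log T/(160N)}$. On the event of Claim 1, the polynomial (5) satisfies $|Y|\le C$ on $[-r,r]$, for all these models and all $g\in\{-1,1\}^N$.

*Proof of Claim 2:* We have $r\le1/\kappa$, so the contribution of $\bar y$ to (5) is at most $h$. For $|\rho|\le1/\kappa$,
$$\mathbb E(1+\rho g_ix_i)^4\le1+6\rho^2+4\kappa|\rho|^3+\kappa^2\rho^4\le1+11\rho^2.$$
On $[-r,r]$, the product in (5) therefore has $L^4$ norm at most $e^{3r^2N}\le T^{1/10}$. Hölder's inequality and Claim 1 bound the contribution of $y-\bar y$ by $C$.

Now use (6) with $\alpha=1$. It holds for all models (1), and $G$ does not depend on the sample. Since $p\le2\log(3K)$,
$$\frac Rr\ge\sqrt{\frac{4N}{\log(3K)\log T}}\ge2N^{1/4}.$$
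Lemma 1 gives
$$\sqrt N\,\Psi_T\le\frac Cr\left(1+\frac{2\log(2kM)}{\log(2N^{1/4})}\right),$$
which implies the stated bound. The last assertion follows from (10). ■

Finally, we verify the attainability statement that follows Theorem 3. Fix $g$, let $\xi=g'x/\sqrt N$, and let $\bar\xi$ be its sample mean. Hoeffding's inequality gives $\max_{t\le T}|\xi_t|\le2\kappa\sqrt{\log T}$ with probability at least $1-2/T$. On that event, the model
$$y=1-a(\xi-\bar\xi),\qquad a=\frac{1-\ell}{4\kappa\sqrt{\log T}},$$
has loadings at most two, has sample mean one, and lies in $[\ell,h]$ at every sample date. It satisfies $g'v(y)/\sqrt N=a$.
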